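# A Short Proof of the Generalization Bound for Similarity Learning for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLLC algorithm of Bellet, Habrard and Sebban learns a bilinear similarity for use in a linear classifier. Their main theorem bounds the true goodness of this similarity in terms of its empirical goodness. Its proof combines a perturbation analysis of the learned matrix with the Bousquet–Elisseeff theorem, which rests in turn on McDiarmid's inequality. We give a direct proof in two short lemmas. The first follows from the optimality condition of a single vector. The second bounds the mean generalization gap under an exponentially reweighted sample. Markov's inequality then gives the theorem. The proof (i) cites no generalization theorem and no other concentration inequality, (ii) covers every confidence level with a smaller constant, and (iii) does not need the loss to be bounded by 1.

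## 1. Introduction

A similarity function is useful for linear classification when a typical example is, on average, more similar to reference points of its own class than to those of the other class. Balcan et al. (2008) formalized this idea as $(\epsilon,\gamma,\tau)$-goodness. Bellet et al. (2012) turned it into a learning algorithm, SLLC (Similarity Learning for Linear Classification). Their main result, Theorem 3 of that paper, relates the true goodness $\epsilon$ of the learned similarity to its goodness $\epsilon_T$ on a training sample of size $N$. It states that, with probability at least $1-\delta$,

$$
\epsilon\le\epsilon_T+\frac{\kappa}{N}+(2\kappa+1)\sqrt{\frac{\ln 1/\delta}{2N}},
\qquad
\kappa=\frac{\hat\tau+2\beta\gamma}{\hat\tau\beta\gamma^2}=\frac1{\beta\gamma^2}+\frac2{\hat\tau\gamma}.
\tag{1}
$$

Here $\gamma$ is the margin, $\beta$ is the regularization parameter, and $\hat\tau$ is the fraction of the sample used as reference ("reasonable") points.

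In this paper we prove (1) from first principles, with $2\kappa+1$ improved to $3\kappa/2$. The difficulty is that a training example can also be a reasonable point, so replacing it alters every term of the objective. Two observations keep the argument short. First, the learned matrix and the reasonable points enter the loss only through one vector, and the reasonable points influence that vector only through one scalar. Second, the usual swap of two examples, which bounds the expected gap, still works after the sample is exponentially reweighted. It therefore bounds the whole tail, and no separate concentration theorem is needed.

Section 2 fixes the setting and discusses earlier work. Section 3 rewrites SLLC in vector form, and Section 4 proves the bound. Section 5 compares the argument with the original one.

## 2. Notations and Related Work

Labeled examples $\mathbf z=(\mathbf x,\ell)$ are drawn from a distribution $P$ on a domain $\mathcal Z\subseteq\mathbb R^d\times\{-1,1\}$, and we write $\mathbf y=\ell\mathbf x$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathcal F}$, and $[c]_+=\max(0,c)$. The *oscillation* of a real function is its supremum minus its infimum.

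### 2.1. The SLLC Algorithm

Let $T=(\mathbf z_1,\dots,\mathbf z_N)$ be an i.i.d. sample from $P$. Let $R\subseteq T$ consist of $N_R=\hat\tau N$ reasonable points, chosen measurably, with $0<\hat\tau\le1$. Given $\beta,\gamma>0$, the loss of the similarity $\mathbf x^\top\mathbf A\mathbf x'$ at an example $\mathbf z$ is

$$
V(\mathbf A,\mathbf z,R)=\Big[1-\frac{\ell}{\gamma N_R}\sum_{\mathbf z_k\in R}\ell_k\,\mathbf x^\top\mathbf A\mathbf x_k\Big]_+ .
$$

SLLC returns the unique solution of

$$
\min_{\mathbf A\in\mathbb R^{d\times d}}\ \frac1N\sum_{j=1}^N V(\mathbf A,\mathbf z_j,R)+\beta\|\mathbf A\|_{\mathcal F}^2 .
\tag{2}
$$

For this solution, $\epsilon_T=\frac1N\sum_jV(\mathbf A,\mathbf z_j,R)$ and $\epsilon=\mathbb E_{\mathbf z\sim P}V(\mathbf A,\mathbf z,R)$. We keep two standing assumptions of Bellet et al. (2012, Sections 3 and 4.2).

- **(A1)** Inputs satisfy $\|\mathbf x\|\le1$, and learned matrices satisfy $\|\mathbf A\|_{\mathcal F}\le1$.
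- **(A2)** Replacing one example of $T$ changes at most one element of $R$.

If the choice of $R$ uses randomness independent of $T$, we condition on it. Bellet et al. also take $V$ to be bounded by 1, which we do not need.

### 2.2. Earlier Analyses

Bellet et al. (2012) and Bellet (2013) derive their bound through uniform stability (Bousquet & Elisseeff, 2002). Nicolae et al. (2016) follow the same route for time series, with fixed reference points. Guo & Ying (2014) treat a related formulation with general matrix norms, using McDiarmid's inequality, symmetrization and contraction. Such Rademacher bounds contain a term of order $N^{-1/2}$ that is independent of $\delta$, whereas the corresponding term in (1) is $\kappa/N$. They therefore do not give (1) for all $\delta$.

Our proof borrows several ideas. Lemma 1 adapts the classical stability estimate for regularized linear predictors (Bousquet & Elisseeff, 2002; Zhang, 2003). Swapping two examples is the standard way to bound an expected gap (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010).

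The closest precedent for Lemma 2 is due to Feldman & Vondrák (2018). They select one of many independent samples with probability exponential in its gap, and analyze this selection through differential privacy. We reweight a single sample instead. Bounding the derivative of a moment generating function with an exchangeable pair is the method of Chatterjee (2007), and resampling from a conditional law is used for generalization bounds by Jung et al. (2020).

For general stable algorithms, longer arguments give a sharper dependence on the stability parameter (Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). None of the results mentioned in this subsection is used below.

## 3. A Vector Form of SLLC

Let $\mathbf A$ solve (2), and define

$$
\boldsymbol\mu=\frac1{N_R}\sum_{\mathbf z_k\in R}\mathbf y_k,\qquad m=\|\boldsymbol\mu\|\le1,\qquad \mathbf w=\frac{\mathbf A\boldsymbol\mu}{\gamma}.
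$$

The loss $V(\mathbf A,\mathbf z,R)$ is then the ordinary hinge loss

$$
V(\mathbf w,\mathbf z)=[1-\langle\mathbf w,\mathbf y\rangle]_+ ,
$$

which is 1-Lipschitz in $\mathbf w$.

Since zero is a subgradient of (2) at $\mathbf A$, we have $2\beta\gamma\mathbf A=\mathbf g\boldsymbol\mu^\top$, where $\mathbf g=\frac1N\sum_j\alpha_j\mathbf y_j$. Each $\alpha_j$ lies in $[0,1]$; it equals 1 if $\langle\mathbf w,\mathbf y_j\rangle<1$ and 0 if $\langle\mathbf w,\mathbf y_j\rangle>1$. Multiplying on the right by $\boldsymbol\mu$ gives

$$
\mathbf w=\frac{m^2}{2\beta\gamma^2}\,\mathbf g .
\tag{3}
$$

By (3), $\|\mathbf w\|\le1/(2\beta\gamma^2)$, and by (A1), $\|\mathbf w\|\le m/\gamma$. Adding these bounds gives $2\|\mathbf w\|\le\kappa/2$. Hence

$$
V(\mathbf w,\cdot)\text{ has oscillation at most }\kappa/2 .
\tag{4}
$$

## 4. Theoretical Analysis

Write $G=\epsilon-\epsilon_T$ for the generalization gap, a bounded function of $T$. We first control the effect of one example on $\mathbf w$, and then bound the tail of $G$.

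### 4.1. Replacing One Example

**Lemma 1** *Fix all training examples except the $i$-th. Let $\mathbf w$ and $\mathbf w'$ be the vectors learned when that example is $\mathbf z$ and $\mathbf z'$, respectively. Then:*

*(a) $\|\mathbf w-\mathbf w'\|\le2\kappa/N$ for all $\mathbf z,\mathbf z'\in\mathcal Z$;*

*(b) $\mathbb E\|\mathbf w-\mathbf w'\|\le\kappa/N$ if $\mathbf z,\mathbf z'$ are i.i.d. from any distribution on $\mathcal Z$.*

**Proof** Primes refer to the sample containing $\mathbf z'$. Let $\boldsymbol\Delta=\mathbf w-\mathbf w'$. We claim that

$$
\|\boldsymbol\Delta\|\le\frac1{\beta\gamma^2N}+\frac2\gamma\,|m-m'| .
\tag{5}
$$

By symmetry we may assume $m'\le m$. We may also assume $m>0$, since otherwise $\boldsymbol\Delta=\mathbf 0$. By (3),

$$
\boldsymbol\Delta=\frac{m'^2}{2\beta\gamma^2}(\mathbf g-\mathbf g')+\Big(1-\frac{m'^2}{m^2}\Big)\mathbf w .
\tag{6}
$$

For $j\ne i$ we have $(\alpha_j-\alpha'_j)\langle\mathbf y_j,\boldsymbol\Delta\rangle\le0$, because a strictly larger margin cannot have a larger coefficient. Only the $i$-th term can contribute positively, so $\langle\mathbf g-\mathbf g',\boldsymbol\Delta\rangle\le2\|\boldsymbol\Delta\|/N$. Since $\|\mathbf w\|\le m/\gamma$, the last term of (6) has norm at most $2(m-m')/\gamma$. Taking the inner product of (6) with $\boldsymbol\Delta$ proves (5).

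By (A2), $|m-m'|\le\|\boldsymbol\mu-\boldsymbol\mu'\|\le2/N_R$, so (5) gives (a). In the setting of (b), $m$ and $m'$ are i.i.d. in an interval $I$ of length $2/N_R$. If $F$ is their distribution function, then

$$
\mathbb E|m-m'|=\int_I2F(u)\big(1-F(u)\big)\,du\le\frac1{N_R},
$$

and (5) gives (b). □

### 4.2. Generalization Bound

For $s\ge0$, let $\mathbb E_s$ denote expectation when the law of $T$ is reweighted by $e^{sG}$, that is, $\mathbb E_sX=\mathbb E[Xe^{sG}]/\mathbb E[e^{sG}]$.

**Lemma 2** *Let $\sigma^2=9\kappa^2/(16N)$. For all $s\ge0$,*

$$
\mathbb E_sG\le\frac\kappa N+s\sigma^2 .
$$

**Proof** The gap $G$ is the average of the $N$ quantities $\epsilon-V(\mathbf w,\mathbf z_i)$. It suffices to prove the bound for each of them, conditionally on the examples other than $\mathbf z_i$. Fix these examples, and regard $G$ as a function of the $i$-th example $\mathbf z$. Under the reweighted law, $\mathbf z$ has conditional distribution $Q_s$, where

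$$
Q_t(d\mathbf z)\propto e^{tG(\mathbf z)}P(d\mathbf z),\qquad Q_0=P .
$$

When $\mathbf z$ is replaced, the change in $\mathbf w$ moves each of $\epsilon$ and $\epsilon_T$ by at most $2\kappa/N$, by Lemma 1(a). The change of evaluation point moves $\epsilon_T$ by at most a further $\kappa/(2N)$, by (4). So $G(\cdot)$ has oscillation at most $9\kappa/(2N)$.

A standard deviation is at most half the oscillation. Hence, for any fixed learned vector $\mathbf v$, the Cauchy–Schwarz inequality and (4) give

$$
\Big|\frac d{dt}\,\mathbb E_{Q_t}V(\mathbf v,\cdot)\Big|
=\big|\operatorname{Cov}_{Q_t}\big(V(\mathbf v,\cdot),G\big)\big|
\le\frac\kappa4\cdot\frac{9\kappa}{4N}=\sigma^2 .
$$

Integrating over $[0,s]$, we get $\mathbb E_PV(\mathbf v,\cdot)\le\mathbb E_{Q_s}V(\mathbf v,\cdot)+s\sigma^2$.

Now draw $\mathbf z,\mathbf z'$ independently from $Q_s$, and let $\mathbf w,\mathbf w'$ be the corresponding learned vectors. Applying the last inequality with $\mathbf v=\mathbf w$, for each value of $\mathbf z$, yields

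$$
\begin{aligned}
\mathbb E\big[\epsilon-V(\mathbf w,\mathbf z)\big]
&\le\mathbb E\big[V(\mathbf w,\mathbf z')-V(\mathbf w,\mathbf z)\big]+s\sigma^2\\
&=\mathbb E\big[V(\mathbf w',\mathbf z)-V(\mathbf w,\mathbf z)\big]+s\sigma^2
\ \le\ \frac\kappa N+s\sigma^2 .
\end{aligned}
$$

The equality swaps $\mathbf z$ and $\mathbf z'$ in the first term. The final step uses the Lipschitz property and Lemma 1(b). □

The main result follows by integrating Lemma 2.

**Theorem 1** *Let $\beta,\gamma>0$ and $0<\delta<1$, and assume (A1) and (A2). With probability at least $1-\delta$, the similarity learned by SLLC satisfies*

$$
\epsilon\le\epsilon_T+\frac\kappa N+\frac{3\kappa}2\sqrt{\frac{\ln1/\delta}{2N}},
\qquad \kappa=\frac{\hat\tau+2\beta\gamma}{\hat\tau\beta\gamma^2}.
$$

*In particular, it satisfies (1).*

**Proof** The function $s\mapsto\ln\mathbb Ee^{sG}$ vanishes at 0 and has derivative $\mathbb E_sG$. By Lemma 2, it is at most $s\kappa/N+s^2\sigma^2/2$ for $s\ge0$. For $u>0$, Markov's inequality with $s=u/\sigma^2$ gives

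$$
\Pr\big[G>\kappa/N+u\big]\le e^{-su+s^2\sigma^2/2}=e^{-u^2/(2\sigma^2)} .
$$

Take $u=\sigma\sqrt{2\ln1/\delta}=\frac{3\kappa}2\sqrt{\frac{\ln1/\delta}{2N}}$. □

## 5. Discussion

The following remarks are not needed for the proof.

**Comparison with the original argument** The original proof passes from the stability of the matrix to that of the loss, and then invokes the Bousquet–Elisseeff theorem. That theorem needs both a swap argument for the mean and McDiarmid's martingale inequality for the deviation. Here identity (6) handles the training set and the reasonable points together, and Lemma 2 handles the mean and the deviation together.

**Why Lemma 1(b) is an average** The worst-case estimates in Lemmas 2 and 3 of Bellet et al. (2012) can fail for the unscaled loss when the replaced example belongs to $R$. Take $d=1$, $\gamma=1$, $\beta=1/2$, $R=T$, $N=10$ and all inputs equal to 1. If $\mu$ is the mean label, then $A=\mu^2$ and $w=\mu^3$, so (A1) and (A2) hold.

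Start with all labels positive and flip one. Then $A$ moves by $0.36$, which exceeds $1/(\beta N\gamma)=0.2$. The loss at $(1,-1)$ moves by $0.488$, which exceeds $\kappa/N=0.4$. Averaging recovers the constant $\kappa$, so (1) holds as stated.

**Normalization of the loss** Bellet et al. obtain $V\le1$ by dividing the loss by $1+1/\gamma$. Theorem 1 implies the bound under this convention as well, since the division only shrinks a positive gap. If the loss is also rescaled inside (2), this amounts to increasing $\beta$, which decreases $\kappa$.

**The norm requirement** As in the source, (2) is unconstrained and $\|\mathbf A\|_{\mathcal F}\le1$ is required of its solutions. We use this only through $\|\mathbf w\|\le m/\gamma$. If instead $\|\mathbf A\|_{\mathcal F}\le B$, the same proof applies with $\kappa=1/(\beta\gamma^2)+2B/(\hat\tau\gamma)$. Comparing with $\mathbf A=\mathbf 0$ in (2) shows that $B=\beta^{-1/2}$ is always admissible.

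## 6. Conclusion

We have proved the generalization bound of SLLC from a first-order optimality condition, the Cauchy–Schwarz inequality and Markov's inequality. The resulting bound is independent of the dimension, holds at every confidence level, and has a smaller deviation term than the original. The vector form relies on the matrix being unconstrained and on the Frobenius regularizer. We have not addressed whether an equally direct argument exists for other regularizers.

## References

Balcan, M.-F., Blum, A., and Srebro, N. Improved guarantees for learning via similarity functions. *COLT*, 2008.

Bellet, A. *Supervised Metric Learning with Generalization Guarantees*. PhD thesis, arXiv:1307.4514, 2013.

Bellet, A., Habrard, A., and Sebban, M. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012. arXiv:1206.6476.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2:499–526, 2002.

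Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. *COLT*, 2020. arXiv:1910.07833.

Chatterjee, S. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

Feldman, V. and Vondrák, J. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018. arXiv:1812.09859.

Guo, Z.-C. and Ying, Y. Guaranteed classification via regularized similarity learning. *Neural Computation*, 2014. arXiv:1306.3108.

Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S., and Shenfeld, M. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020. arXiv:1909.03577.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

Nicolae, M.-I., Gaussier, É., Habrard, A., and Sebban, M. Similarity learning for time series classification. arXiv:1610.04783, 2016.

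Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 11:2635–2670, 2010.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 15:1397–1437, 2003.
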